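# The Sharp Sample Size for Recovering Influential Features in High-Dimensional Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

In high-dimensional clustering, the cluster means often differ on only a few influential features. Ma, Wang and Fan (2026) recover these features, up to $O(\log^2p)$ false selections, from pseudo-labels that give each of them a signal of order $\log^2p$. For the same Gaussian model, with $K$ clusters and unknown diagonal covariance, we determine the sample size $n^*$ at which exact recovery becomes possible without pseudo-labels. One procedure succeeds when $n\ge(1+\epsilon)n^*$, and every procedure fails when $n\le(1-\epsilon)n^*$. The formula for $n^*$ covers heterogeneous signals and clusters that overlap too much to be labelled consistently. We also show when a polynomial-time iteration reaches the threshold from a partial feature set. The resulting clustering attains the Bayes error.

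## 1 INTRODUCTION

We observe $X_1,\dots,X_n\in\mathbb R^p$ from $K$ hidden groups, with $p\gg n$. The group means differ only on a set $I$ of $s$ influential features. We want to recover $I$ and the labels.

Each task helps the other. With the labels, every feature can be tested by an analysis of variance. With $I$, the labels can be estimated in a much lower dimension. This suggests alternating between an influential-feature (IF) step and a label-learning (Learn) step.

Two difficulties arise. Estimated labels depend on the features being tested, and when the clusters overlap, even the best labels have a constant error rate. We ask how many observations exact recovery of $I$ then requires.

### 1.1 Related Work

Our starting point is i-IF-Learn (Ma, Wang and Fan, 2026). Let $U_j$ be the between-group sum of squares of the standardized signal in feature $j$ under given pseudo-labels, which is the form of $U_j$ used in their proof. Their Theorem 3.1 assumes $\min_{j\in I}U_j\ge c_0\log^2p$ and concludes that $I\subset\hat I$ and $|\hat I\setminus I|=O(\log^2p)$. Their Theorem 3.2 bounds the clustering error by $C(\sqrt n+|\hat I|^{1/2})^2/(n\tau^2)$, where $\tau$ is an eigengap of the mean matrix. The first proof treats the pseudo-labels as independent of the noise. Jha et al. (2026) show that calibration can fail otherwise.

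Jin and Wang (2016) select features by marginal screening. For two clusters, Verzelen and Arias-Castro (2017) give rates for approximate recovery of $I$, and Jin, Ke and Wang (2017) find phase transitions at the level of exponents. Liu et al. (2023) obtain exact selection from data-dependent labels when every influential feature has signal-to-noise ratio above a large constant. Related work treats label recovery (Löffler, Wein and Bandeira, 2022; Even, Giraud and Verzelen, 2025; Mun, Dubey and Fan, 2025) and estimation of the mixing measure (Pham, Rinaldo and Ho, 2026). These works do not give a sharp threshold for exact recovery of $I$.

With known labels, selection is a Gaussian sequence problem with boundary $\sqrt{2\log p}+\sqrt{2\log s}$; see Butucea, Ingster and Suslina (2015), and Butucea et al. (2023) for grouped coordinates. Thresholds made of one global and one local condition occur for submatrices in the former paper and for hidden communities in Hajek, Wu and Xu (2017). We borrow the latter's strategy of rough recovery followed by tests of withheld coordinates. Our global converse uses the change of measure of Scarlett and Cevher (2017).

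### 1.2 Our Contribution

- We remove the pseudo-label hypothesis and find the threshold for $\hat I=I$, including its constant. The converse holds for each signal profile, not only the worst one.
- We lower the required signal from order $\log^2p$ to order $\log p$ and eliminate the false selections.
- We analyze a polynomial-time iteration whose intermediate labels depend on the data. It may start from a few strong features.
- We replace the polynomial clustering bound by the Bayes error, and by the optimal exponential rate for well-separated clusters.

### 1.3 Organization

Section 2 describes the algorithm, Section 3 states the results, and Section 4 discusses their limits. Appendix A contains the proofs.

## 2 ALGORITHM: LEAVE-ONE-FEATURE-OUT LEARNING

Let $x_j$ be column $j$ of the data matrix, with mean $\bar x_j$. A *soft labelling* is an $n\times K$ matrix $G$ whose rows are probability vectors. Let $P_G$ be the projection onto the span of its centered columns, which has rank at most $K-1$. Fix $\epsilon\in(0,1)$ and put
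$$L=\log(p/n),\qquad \lambda=(1+\epsilon/2)L.$$
We use the grid $\mathbb G=p^{-3}\mathbb Z\cap[-p^2,p^2]$ and the set $\Omega$ of probability vectors in $\mathbb G^K$ with positive entries.

**Algorithm 1.**

1. Estimate the noise levels $\hat\sigma_j$ and flag the strong features.
2. For each $j$, compute a soft labelling $G^{-j}$ without using $x_j$.
3. Let $\hat I$ contain the flagged features and every $j$ with
$$\|P_{G^{-j}}x_j\|/\hat\sigma_j\ge\sqrt{2\log p}+(\log p)^{1/4}.$$
4. Cluster the observations using $\hat I$.

### 2.1 Initialization

Standardize $x_j$ by its sample mean and standard deviation. Consider the mixtures $\sum_k\omega_kN(w_k,\sigma^2)$ with $\omega\in\Omega$, $w_k,\sigma\in\mathbb G$ and $\sigma>0$ that lie within Kolmogorov–Smirnov (KS) distance $2\sqrt{\log p/n}$ of the empirical law. Take the largest such $\sigma$, or $1$ if there is none. Converting it to the original units gives $\hat\sigma_j$. This is a one-sided estimate in the manner of Donoho (1988).

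We flag $j$ if $\|x_j-\bar x_j\mathbf 1\|\ge\hat\sigma_j(\sqrt n+2\sqrt{\log p})$.

### 2.2 Embedding and Soft Clustering

For a feature set $S$, let $\omega_k(G)=n^{-1}\sum_iG_{ik}$ and $\theta_k(G)=\sum_iG_{ik}X_{iS}/\sum_iG_{ik}$. Define
$$F(G,S)=\sum_{j\in S}\frac{n}{2\hat\sigma_j^2}\sum_k\omega_k(G)\bigl(\theta_{kj}(G)-\bar x_j\bigr)^2-\sum_{i,k}G_{ik}\log\frac{G_{ik}}{\omega_k(G)}.$$
This is the variational form of the mixture likelihood (Neal and Hinton, 1998).

The routine $\mathrm{Learn}(S)$ centers the columns in $S$ and divides them by $\hat\sigma_j$. It computes the scores $y_i$ on the top $\min(K-1,|S|)$ principal components. It returns the maximizer of $F(\cdot,S)$ among the candidates
$$G_{ik}\propto\omega_k\exp(-\|y_i-w_k\|^2/2),$$
where $\omega\in\Omega$ and the $w_k$ have coordinates in $\mathbb G$.

### 2.3 Pseudo-Labels Without Feature $j$

There are two variants.

**Search.** Maximize $F(\mathrm{Learn}(S),S)-\lambda|S|$ over sets $S\not\ni j$. Return $G^{-j}=\mathrm{Learn}(S)$ for the maximizer.

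**Iterate.** Given a starting set $S_0$, put $S_1=S_0\setminus\{j\}$. For $t=1,\dots,t_0$, compute
$$G^{(t)}=\mathrm{Learn}(S_t),\qquad S_{t+1}=S_t\cup\{j'\ne j:\|P_{G^{(t)}}x_{j'}\|^2\ge2\lambda\hat\sigma_{j'}^2\}.$$
Return $G^{-j}=G^{(t_0)}$.

Search takes exponential time. With Iterate, Algorithm 1 takes time $t_0p^{O(K^2)}$.

### 2.4 Final Labels

Split the observations into two halves. On each half, recompute $\hat\sigma_j$ and run $G=\mathrm{Learn}(\hat I)$. Assign each $X_i$ in the other half to the maximizer over $k$ of
$$\log\omega_k(G)-\sum_{j\in\hat I}\frac{(X_{ij}-\theta_{kj}(G))^2}{2\hat\sigma_j^2}.$$
Match the cluster names of the two fits by nearest centers, in the standardized units of the first fit.

## 3 MODEL ASSUMPTIONS AND THEORETICAL GUARANTEE

The labels $\ell_i$ are i.i.d. with $P(\ell_i=k)=\pi_k$, and
$$X_{ij}=\mu_{0j}+\sigma_j(m_{\ell_ij}+\xi_{ij}),\qquad\sum_k\pi_km_k=0.$$
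The noise $\Xi=(\xi_{ij})$ is i.i.d. $N(0,1)$ and independent of the labels. All parameters except $K$ are unknown and may vary with $n$. Put
$$M_j=(m_{1j},\dots,m_{Kj})^\top,\qquad v_j=\sum_k\pi_km_{kj}^2,\qquad v(A)=\sum_{j\in A}v_j.$$
Then $I=\{j:v_j>0\}$. Let $\Delta_S=\min_{k\ne l}\|(m_k-m_l)_S\|$ and $\Delta=\Delta_I$. For fixed $K\ge2$ and $\pi_0,\Delta_0>0$, we use these assumptions.

- **(A1)** $\min_k\pi_k\ge\pi_0$, $p/n\to\infty$, $\log p=o(n)$, $s=o(p)$ and $\max_jv_j\le p$.
- **(A2)** $\Delta\ge\Delta_0$.
- **(A3)** $s=o(n\Delta^2)$.

The constant $\Delta_0$ can be arbitrarily small, and the centers can be collinear. Reading $\tau$ as the $(K-1)$th singular value of $[m_1,\dots,m_K]$, we have $\tau\le\Delta$. So (A2) and (A3) hold whenever the clustering bound of Ma, Wang and Fan tends to zero.

For $T\subset I$, let $f(T)$ be the mutual information between $\ell_1$ and $X_{1T}$. Define
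$$u_j(T)=\operatorname{Var}E[m_{\ell_1j}\mid X_{1T}],\qquad D(A)=\tfrac12v(A)-f(I)+f(I\setminus A).$$
Thus $u_j=u_j(I)$ is the part of the signal $v_j$ that the best soft labels expose. The quantity $D(A)$ is the divergence per observation caused by erasing the signals in $A$.

Order the $u_j$, $j\in I$, as $u_{(1)}\le\dots\le u_{(s)}$, and let $\beta_r=\sqrt{2\log p}+\sqrt{2\log r}$. Set
$$n_{\rm loc}=\max_{1\le r\le s}\frac{\beta_r^2}{u_{(r)}},\qquad n_{\rm glob}=\max_{\emptyset\ne A\subset I}\frac{|A|\log(p/|A|)}{D(A)},\qquad n^*=\max(n_{\rm loc},n_{\rm glob}).$$

**Theorem 3.1.** *Assume (A1) and (A2).*

*(a) If (A3) holds and $n\ge(1+\epsilon)n^*$, then Algorithm 1 with Search has $P(\hat I=I)\to1$.*

*(b) Suppose $n\le(1-\epsilon)n^*$, and permute the features uniformly at random. Then every selector finds the influential set with probability tending to $0$. This holds even if $\mu_0=0$, all $\sigma_j=1$, and the selector knows every parameter except the permutation.*

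In part (a), (A3) is automatic when the distances between centers are comparable, in particular when $K=2$. Indeed, then $n\Delta^2\gtrsim nv(I)\ge2s\log p$.

**Example.** Take two balanced clusters with $M_j=(a,-a)^\top$ on $I$. Let $s=p^\vartheta$, and fix $\vartheta\in(0,1)$ and $\eta=sa^2$. Put $\rho(x)=E\tanh(x+\sqrt x\,\xi_{11})$ and $\bar\rho=\eta^{-1}\int_0^\eta\rho$. Then $u_j=a^2\rho(\eta)$. The derivative of the mutual information in the signal-to-noise ratio $x$ is $(1-\rho(x))/2$ (Guo, Shamai and Verdú, 2005), so $D(A)=\frac12\int_{\eta-|A|a^2}^{\eta}\rho$. Sets with $|A|\le s/\log p$ contribute at most $(1+o(1))n_{\rm loc}$. Among larger sets, $A=I$ is asymptotically the worst. Hence
$$n^*\sim\frac{2\log p}{a^2}\max\Bigl\{\frac{(1+\sqrt\vartheta)^2}{\rho(\eta)},\ \frac{1-\vartheta}{\bar\rho}\Bigr\}.$$
Since $\bar\rho<\rho(\eta)$, each term is the larger one for some $\vartheta$.

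We turn to iteration. Call $S_0$ *columnwise* if the decision to include $j$ depends only on $x_j$ and on side information that, jointly with the labels, is independent of $\Xi$.

**Theorem 3.2.** *Assume (A1) and $n\ge(1+\epsilon)n_{\rm loc}$. Let $J\subset I$ satisfy $\Delta_J\ge\Delta_0$ and $s=o(n\Delta_J^2)$. Suppose that:*

*(B1) $S_0$ is columnwise, $L|S_0\setminus I|=o_P(n)$, and $\min_{j\in J}P(j\in S_0)\to1$.*

*(B2) Either $\Delta_J\to\infty$, or for every $T$ with $J\subset T\subsetneq I$ there is $j\in I\setminus T$ with $nu_j(T)\ge2(1+\epsilon)L$.*

*Then Algorithm 1 with Iterate has $P(\hat I=I)\to1$ for every fixed $t_0\ge C(K,\pi_0,\Delta_0,\epsilon)$.*

Condition (B2) says that the features found so far always expose one more. If $S_0$ uses no side information, Theorem 3.1(b) shows that $n_{\rm loc}$ cannot be lowered.

To compare with i-IF-Learn, let $Z$ be the true indicator matrix and $\hat Z$ that of pseudo-labels independent of the noise. Then $U_j=\|P_{\hat Z}ZM_j\|^2$. Take
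$$S_0=\{j\text{ flagged}\}\cup\{j:\|P_{\hat Z}x_j\|^2\ge2\lambda\hat\sigma_j^2\}.\tag{1}$$
This set satisfies (B1) if each $j\in J$ has $U_j\ge2(1+\epsilon)\log(p/n)$ or has $v_j$ above a fixed positive constant. So the pseudo-labels need only expose a subset of $I$, and strong features can replace them. If $\min_{j\in I}U_j\ge8(1+\epsilon)\log p$, then $G^{-j}=\hat Z$ already gives exact recovery under (A1) alone, by Step 1 of Section A.2.

Let $\mathrm{Err}$ be the fraction of wrong labels, minimized over permutations. Let $\mathrm{Err}^*$ be the error probability of the Bayes rule with all parameters known.

**Theorem 3.3.** *Under the conditions of Theorem 3.1(a) or Theorem 3.2, $\mathrm{Err}=\mathrm{Err}^*+o_P(1)$. If $\Delta\to\infty$, then with probability tending to one,*
$$\mathrm{Err}\le\exp\{-(1-o(1))\Delta^2/8\}.$$

This exponent is optimal (Lu and Zhou, 2016). Löffler, Wein and Bandeira (2022) attain it for two sparse symmetric clusters with identity covariance.

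## 4 DISCUSSION

Exact recovery has two obstacles. Below $n_{\rm loc}$, some influential feature is less convincing than the best noise feature. Below $n_{\rm glob}$, some group of features carries too little information to be located. Under (A1)–(A3), there is no other obstacle.

Our guarantees concern Algorithm 1, which uses fixed thresholds in place of Higher Criticism. They are asymptotic, and we have not optimized the failure probabilities or the grids. We do not claim that $n^*$ is always attainable in polynomial time. The evidence for computational gaps in sparse clustering (Löffler, Wein and Bandeira, 2022; Even, Giraud and Verzelen, 2025) suggests otherwise. We do not treat $\Delta\to0$ or growing $K$.

## A TECHNICAL DETAILS AND PROOFS

By invariance, take $\mu_0=0$ and $\sigma_j=1$. Constants $c,C>0$ depend only on $K,\pi_0,\Delta_0,\epsilon$. Let $\Pi$ project onto the column span of $Z$. Let $\Gamma_T$ be the soft labelling with entries $P(\ell_i=k\mid X_{iT})$, and put
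$$\mathcal L(T)=\sum_i\log\frac{(\Gamma_T)_{i\ell_i}}{\pi_{\ell_i}}\le Cn,\qquad E\mathcal L(T)=nf(T).$$
When a set $S$ is given, all centers are restricted to $S$, and $q_{\omega,\theta}$ denotes the density of $\sum_k\omega_kN(\theta_k,\mathrm{Id})$ on $\mathbb R^S$.

### A.1 Preliminaries

**Lemma A.1.**

*(a) The function $f$ is increasing and submodular, with $f\le\log K$ and $f(T\cup A)-f(T)\le v(A)/2$. For $T\subset T'$,*
$$u_j(T')-u_j(T)=n^{-1}E\|(\Gamma_{T'}-\Gamma_T)M_j\|^2\le Cv_j\,(f(T')-f(T)).$$

*(b) If $\Delta_T\ge\Delta_0/2$ and $\pi^\top a=0$, then $\operatorname{Var}E[a_{\ell_1}\mid X_{1T}]\ge c\|a\|^2$. In particular, $cv_j\le u_j(T)\le v_j$.*

*(c) If $\Delta_S\ge\Delta_0/2$ and $\mathrm{TV}(q_{\omega,\theta},q_{\pi,m})\to0$, then after relabelling $\omega-\pi\to0$ and $\max_k\|\theta_k-m_k\|\to0$.*

*(d) Under (A2), $D(A)\ge cv(A)$ for all $A\subset I$.*

*(e) For fixed $\delta>0$, univariate $K$-component normal mixtures with common variance $1$ are at KS distance at least $c(\delta)>0$ from those with common variance at least $1+\delta$.*

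*Proof.* (a) Submodularity follows from the conditional independence of the features given the label. Also $f(A)\le E\,\mathrm{KL}(N(m_{\ell_1A},\mathrm{Id})\|N(0,\mathrm{Id}))=v(A)/2$. The equality in the display is orthogonality of conditional expectations. The expected divergence between rows of $\Gamma_{T'}$ and $\Gamma_T$ is $f(T')-f(T)$. Pinsker's inequality and $\|M_j\|_\infty^2\le v_j/\pi_0$ give the bound.

For the other parts we use the following fact. Let $\nu_n$ be signed measures of bounded total variation on a fixed $\mathbb R^d$. If $\nu_n*N(0,\mathrm{Id})$ tends to zero on every bounded box, then $\int\varphi\,d\nu_n\to0$ for every compactly supported continuous $\varphi$. Indeed, any weak-* limit $\nu$ has $\nu*N(0,\mathrm{Id})=0$, so $\nu=0$ by the Fourier transform. We can always reduce to $d\le2K$ by projecting onto the span of the centers. We take $\varphi(x)=(1-\|x\|/h)_+$ with $h<\Delta_0/4$.

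(b) Let $\|a\|=1$ and $\nu=\sum_k\pi_ka_k\delta_{m_{kT}}$. The standard deviation in question is at least the total variation norm of $\nu*N(0,\mathrm{Id})$. Translate an atom with $|a_k|\ge K^{-1/2}$ to the origin. Then $|\int\varphi\,d\nu|\ge\pi_0K^{-1/2}$, so this norm cannot tend to zero.

(c) Apply the fact to the difference of the mixing measures, with $m_k$ at the origin. It gives $\sum_l\omega_l\varphi(\theta_l-m_k)-\pi_k\to0$. Each of the $K$ disjoint balls of radius $h$ therefore eventually contains exactly one $\theta_l$. As $h$ is arbitrary, the centers converge, and then so do the weights.

(d) Expanding the entropy shows that
$$D(A)=E\,\mathrm{KL}\bigl(\operatorname{law}(X_{1A}\mid X_{1,I\setminus A})\,\|\,N(0,\mathrm{Id})\bigr)\ge\tfrac12\sum_{j\in A}u_j(I\setminus A).$$
Here we used that divergence from $N(0,\mathrm{Id})$ is at least half the squared norm of the mean. Suppose $D(A)/v(A)\to0$ along some sequence. Since $D(A)\ge v(A)/2-\log K$, $v(A)$ is bounded and $D(A)\to0$. Apply Pinsker's inequality and (c) to the mixture with the signals in $A$ erased. This gives $v(A)\to0$. Then $\Delta_{I\setminus A}\ge\Delta_0/2$ eventually, and the display and (b) give a contradiction.

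(e) Translate the heaviest atom of the first mixture to the origin. The second mixture is $N(0,1)$ convolved with a density bounded by $\delta^{-1/2}$. Against the difference of the mixing measures, $\varphi$ has integral at least $1/K-2h\delta^{-1/2}$. Take $h$ small and apply the fact. ∎

Put $\lambda_0=(1+\epsilon/8)L$ and
$$N_0=2s+pe^{-\lambda_0}+\sqrt n=2s+o(n),\qquad N(S)=\lambda_0|S\setminus I|+N_0,$$
$$g(S)=\sqrt{2K}\bigl(\sqrt n+\sqrt{|S|}\bigr)+\sqrt{2N(S)}.$$
Since $\lambda_0\to\infty$, for large $n$ we have $|S|\le N(S)$ and, for any fixed $\delta>0$,
$$g(S)^2/2\le(1+\delta)\lambda_0|S\setminus I|+C_\delta(n+s).\tag{2}$$

**Lemma A.2.** *Under (A1), there is a deterministic $\delta_n\to0$ such that the following event $\mathcal E$ has probability tending to one.*

*(E1) The class proportions are $\pi_k+o(1)$. For all $j$, $\|\Pi\xi_j\|\le C\sqrt{\log p}$ and $1\le\hat\sigma_j\le1+o(1)$. No $j\notin I$ is flagged, and every $j$ with $v_j\ge\delta_n$ is flagged.*

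*(E2) For all $S$, $\|\Xi_S^\top\Xi_S/n-\mathrm{Id}\|\le C(\sqrt{N(S)/n}+N(S)/n)$. Also $|\langle\Xi_S,H\rangle|\le g(S)\|H\|_F$ for all $H$ of rank at most $2K$.*

*(E3) For all $S$, $\|P\Xi_S\|_F\le\sqrt{K|S|}+\sqrt{2N(S)}$ when $P=\Pi$, and when $P=P_{\Gamma_T}$ with $T\subset I\setminus S$.*

*(E4) For all $T\subset I$, $\mathcal L(T)$ and the entries of $\Gamma_T^\top\Gamma_T$ and $\Gamma_T^\top Z$ are within $C(\sqrt{nN_0}+N_0)$ of their expectations.*

*(E5) For all $S$ with $0<|S|\le n$, all $\omega\in\Omega$, $\kappa:[K]\to[K]$ and $z_1,\dots,z_K\in\mathbb Z^S$, the centers $\theta_k=m_{\kappa(k)}+z_k/\sqrt{n\omega_k}$ satisfy*
$$\sum_i\log\frac{q_{\omega,\theta}}{q_{\pi,m}}(X_{iS})+\frac{\epsilon n}8\mathrm{TV}^2(q_{\omega,\theta},q_{\pi,m})\le(1+\epsilon/8)\Psi,$$
*where $\Psi=N(S)+4K\log p+\frac{|S|}n\sum_k\|z_k\|^2+K|S|\log(3\sqrt{n/|S|})$.*

*Proof.* Concentration of the class counts and of chi variables gives the claims on proportions and on $\Pi\xi_j$. It also gives, uniformly in $j$, $\|\xi_j\|<\sqrt n+2\sqrt{\log p}$ and
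$$\|x_j-\bar x_j\mathbf 1\|^2=\|(\mathrm{Id}-\Pi)\xi_j\|^2+\|P_Zx_j\|^2=(1+o(1))n(1+v_j).\tag{3}$$
By the Dvoretzky–Kiefer–Wolfowitz inequality, all empirical distribution functions are within $\sqrt{\log p/n}$ of the truth with probability at least $1-2/p$. Round the standardized true parameters to the grid, rounding the standard deviation upward. By (3) and $v_j\le p$, this is possible and changes the distribution function by $O(p^{-5/2})$. Hence $\hat\sigma_j\ge1$. Lemma A.1(e) gives $\hat\sigma_j\le1+o(1)$, and the claims about flags follow.

For the rest, note that
$$\sum_{S\subset[p]}\sum_{T\subset I}e^{-N(S)}\le4^s(1+e^{-\lambda_0})^pe^{-N_0}\le e^{-\sqrt n}.$$
For fixed $S$ and $T$, each bound in (E2) and (E3) fails with probability at most $2e^{-N(S)}$. The first is the standard covariance bound (Vershynin, 2018, Theorem 4.6.1). The others follow from Gaussian concentration of 1-Lipschitz functions, using $E\|\Xi_S\|\le\sqrt n+\sqrt{|S|}$ and the independence of $P$ and $\Xi_S$.

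Each summand $Y$ of $\mathcal L(T)$ has $Y\le\log(1/\pi_0)$ and $Ee^{-Y}=1$, so it is uniformly sub-exponential. Bernstein's inequality and a union bound give (E4).

For (E5) we use the argument of Barron and Cover (1991). With $\alpha=1/(1+\epsilon/8)$, Hölder's inequality gives
$$\int q'^{\,\alpha}q^{1-\alpha}\le\Bigl(\int\sqrt{qq'}\Bigr)^{2(1-\alpha)}\le e^{-(1-\alpha)\mathrm{TV}^2(q,q')}.$$
By Markov's inequality, each bound in (E5) fails with probability at most $e^{-\Psi}$. Since $\sum_{z\in\mathbb Z}e^{-\delta z^2}\le3/\sqrt\delta$ for $\delta\le1$, these probabilities sum to at most $e^{-\sqrt n}$. ∎

Call $j\in I$ *weak* if $v_j<\delta_n$. Our arguments on $\mathcal E$ are deterministic and apply to arbitrary sequences of outcomes, sets and deleted weak features. Their $o(\cdot)$ terms are therefore uniform. We may also pass to subsequences on which any given separation is bounded or tends to infinity.

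### A.2 Proof of Theorem 3.1(a)

Given $S$, write $T=S\cap I$ and $B=S\setminus I$. Define
$$Q(G,\omega,\theta)=\sum_{i,k}G_{ik}\Bigl[\frac12\sum_{j\in S}\bigl\{(X_{ij}-\theta_{kj})^2-\xi_{ij}^2\bigr\}+\log\frac{G_{ik}}{\omega_k}\Bigr],$$
$$R(G,\theta)=\sum_{i,k}G_{ik}\|m_{\ell_i}-\theta_k\|^2.$$
Define $\hat Q$ like $Q$, with the $j$th term divided by $\hat\sigma_j^2$. Write $Q(G)$, $\hat Q(G)$ and $R(G)$ for the values at $(\omega(G),\theta(G))$. The analysis-of-variance identity gives
$$F(G,S)=\sum_{j\in S}e_j-\hat Q(G),\qquad e_j=\frac{\|x_j-\bar x_j\mathbf 1\|^2-\|\xi_j\|^2}{2\hat\sigma_j^2}.\tag{4}$$
The next two lemmas are proved in Section A.3.

**Lemma A.3.** *On $\mathcal E$, the following hold.*

*(a) For all $(G,\omega,\theta)$, $|\hat Q-Q|=o(R+n+N(S))$ and*
$$\min(Q,\hat Q)+\lambda|B|\ge c(R+\lambda|B|)-C(n+s).$$

*(b) Suppose $s=o(n)$ and $R(G)+\lambda|B|=O(n)$. There is $(\omega',\theta')$ with $\|\omega'-\omega(G)\|+\sum_k\omega_k(G)\|\theta'_k-\theta_k(G)\|^2=o(1)$ and*
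$$\hat Q(G)+\lambda|B|\ge\mathcal L(T)+c\lambda|B|+cn\,\mathrm{TV}^2(q_{\omega',\theta'},q_{\pi,m})-o(n).$$

**Lemma A.4.** *On $\mathcal E$, suppose $\Delta_S\ge\Delta_0/2$ and $N(S)=o(n\Delta_S^2)$. Let $G=\mathrm{Learn}(S)$.*

*(a) $\hat Q(G)\le\mathcal L(T)+o(n\Delta_S^2)$.*

*(b) After relabelling, $\omega(G)-\pi\to0$ and $\max_k\|\theta_k(G)-m_k\|=o(\Delta_S)$.*

*(c) Let $G^\circ=Z$ if $\Delta_S\to\infty$, and $G^\circ=\Gamma_T$ if $\Delta_S$ is bounded. Then $\|P_G-P_{G^\circ}\|_F\to0$ and, uniformly in $j\in I$,*
$$\|P_GZM_j\|^2\ge(1-o(1))\,nu_j(T).$$
*If $\Delta_S\to\infty$, then $u_j(T)$ may be replaced by $v_j$.*

**Step 1: The final IF step.** We show that it suffices to prove, with probability tending to one,
$$\|P_{G^{-j}}ZM_j\|^2\ge(1-o(1))\,nu_j\quad\text{for all weak }j.\tag{5}$$
The pair $(G^{-j},Z)$ is independent of $\xi_j$. For $j\notin I$, $\|P_{G^{-j}}x_j\|$ is thus dominated by a $\chi_{K-1}$ variable. It exceeds the threshold with probability $o(1/p)$. By (E1), $\hat I\subset I$ with probability tending to one.

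For $j\in I$, projecting onto the direction of the signal gives $\|P_{G^{-j}}x_j\|\ge\|P_{G^{-j}}ZM_j\|+\zeta_j$ with $\zeta_j\sim N(0,1)$. Let $r(j)$ be the rank of $u_j$. The probability that some $\zeta_j$ is below $-\sqrt{2\log r(j)}-(\log p)^{1/4}$ is at most
$$e^{-\sqrt{\log p}/2}\sum_{r\le p}r^{-1}\to0.$$
As $nu_j\ge(1+\epsilon)\beta_{r(j)}^2$, (5) implies that all weak features are selected. The other influential features are flagged.

**Step 2: A basic inequality.** Work on $\mathcal E$ and delete a weak feature $j_0$. Let $S$ be the maximizer in Search, $G=\mathrm{Learn}(S)$, $A=I\setminus S$ and $I'=I\setminus\{j_0\}$. By (3),
$$2\hat\sigma_j^2e_j=\|P_Z(ZM_j+\xi_j)\|^2-\|\Pi\xi_j\|^2.$$
Hence $e_j\le0$ for $j\notin I$, and $e_{j_0}=o(n)$. Young's inequality, (E1) and (E3) give, for every fixed $\delta>0$,
$$\sum_{j\in A}e_j\ge(1-\delta)\,nv(A)/2-C_\delta N_0.\tag{6}$$
By (A3), Lemma A.4(a) applies to $I'$. Comparing $S$ with $I'$ through (4) yields
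$$\hat Q(G)+\lambda|B|+\sum_{j\in A}(e_j-\lambda)\le\mathcal L(I')+o(n\Delta^2).\tag{7}$$
Every $j\in I$ has $nv_j\ge nu_j\ge2(1+\epsilon)\log p$, so $\lambda\le(1-c)nv_j/2$. Combining (6), (7) and Lemma A.3(a), we obtain
$$R(G)+\lambda|B|+nv(A)\le C(n+s)+o(n\Delta^2).\tag{8}$$

**Step 3: Well-separated clusters.** If $\Delta\to\infty$, the right side of (8) is $o(n\Delta^2)$. Since $\Delta_S^2\ge\Delta^2-4v(A)/\pi_0$, we get $\Delta_S\sim\Delta$ and $N(S)=o(n\Delta_S^2)$. Lemma A.4(c) gives (5).

**Step 4: Overlapping clusters.** If $\Delta$ is bounded, then $N_0=o(n)$ and the right side of (8) is $O(n)$. Letting $\delta\to0$ in (6) gives $\sum_Ae_j\ge nv(A)/2-o(n)$. Insert this and Lemma A.3(b) into (7). By (E4) and $f(I')\le f(I)$,
$$nD(A)-\lambda|A|+c\lambda|B|\le o(n).$$
As $|A|\le s\le n$, the condition $n\ge(1+\epsilon)n_{\rm glob}$ gives $nD(A)\ge(1+\epsilon)L|A|$. Therefore $D(A)\to0$ and $\lambda|B|=o(n)$.

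By Lemma A.1(d), $v(A)\to0$. Thus Lemma A.4 applies to $S$, and Lemma A.1(a),(b) give $u_j(T)=(1-o(1))u_j$ uniformly in $j$. This proves (5). ∎

### A.3 Proof of Lemmas A.3 and A.4

Let $G^{\omega,\theta}$ be the posterior labelling under $q_{\omega,\theta}$. Direct expansion gives two identities:
$$Q(G,\omega,\theta)=Q(G)+n\,\mathrm{KL}(\omega(G)\|\omega)+\frac n2\sum_k\omega_k(G)\|\theta_k-\theta_k(G)\|^2,\tag{9}$$
$$Q(G,\omega,\theta)=\mathcal L(T)-\sum_i\log\frac{q_{\omega,\theta}}{q_{\pi,m}}(X_{iS})+\sum_i\mathrm{KL}(G_i\|G_i^{\omega,\theta}).\tag{10}$$

**Lemma A.3(a).** The matrix $H_{ij}=m_{\ell_ij}-\sum_kG_{ik}\theta_{kj}$ has rank at most $2K$, and $\|H\|_F^2\le R$ by Jensen's inequality. Moreover,
$$Q=R/2+\langle\Xi_S,H\rangle+\sum_i\mathrm{KL}(G_i\|\omega).$$
Rescaling columns does not increase the rank. So (E1) and (E2) give $|\hat Q-Q|=o(R+g(S)\sqrt R)$, which implies the first claim. Next,
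$$Q\ge R/2-g(S)\sqrt R\ge\frac{\delta R}2-\frac{g(S)^2}{2(1-\delta)}.$$
Take $\delta$ small and use (2) and $\lambda_0\le(1-c)\lambda$. This proves the bound for $Q$. The first claim transfers it to $\hat Q$.

**Lemma A.3(b).** The case $S=\emptyset$ is immediate. Otherwise $0<|S|=o(n)$. Choose $\omega'\in\Omega$ with
$$(1-K/p^3)\,\omega_k(G)\le\omega_k'\le\omega_k(G)+K/p^3.$$
Let $m_{\kappa(k)}$ be the true center nearest to $\theta_k(G)$, and put $d_k=\theta_k(G)-m_{\kappa(k)}$. Then $n\sum_k\omega_k(G)\|d_k\|^2\le R(G)$. Also $\|d_k\|=O(p)$, because $\theta_k(G)$ is an average of rows, $\|m_k\|=O(p)$ and $\|\Xi_S\|=O(\sqrt n)$.

Round $\sqrt{n\omega_k'}\,d_k$ to $z_k\in\mathbb Z^S$, and let $\theta'$ be the corresponding centers in (E5). Then
$$\sum_k\|z_k\|^2=O(n),\qquad n\sum_k\omega_k(G)\|\theta_k'-\theta_k(G)\|^2=O(|S|).$$
Hence $\Psi=\lambda_0|B|+o(n)$. By (a) and (9), $\hat Q(G)=Q(G,\omega',\theta')+o(n)$. Now apply (10) and (E5), noting that $(1+\epsilon/8)\lambda_0\le(1-c)\lambda$. ∎

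**Lemma A.4(a).** We follow the projection argument of Vempala and Wang (2004). The covariance of the standardized data on $S$ is the sum of a between-class matrix, of rank at most $K-1$, and a within-class matrix. By (E1)–(E3), the latter is $\mathrm{Id}+o(\Delta_S^2)$ in operator norm.

By Weyl's inequality, the between-class quadratic form is $o(\Delta_S^2)$ on unit vectors orthogonal to the principal subspace. Each centered class mean is therefore within $o(\Delta_S)$ of that subspace. By (E3), the class means of the raw data are within $o(\Delta_S)$ of the $m_k$.

The projected class means have norm $O(p)$, so they can be rounded to the grid. This gives a candidate whose parameters, in the original coordinates, satisfy $\omega'-\pi\to0$ and $d:=\max_k\|\theta_k'-m_k\|=o(\Delta_S)$. This candidate minimizes $\hat Q(\cdot,\omega',\theta')$. By (4),
$$\hat Q(G)\le\hat Q(\Gamma_T,\omega',\theta').$$
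By (10), $Q(\Gamma_T,\pi,m)=\mathcal L(T)\le Cn$. Lemma A.3(a) then gives $R(\Gamma_T,m)=O(n+N(S))$. Expanding the squares and using (E2),
$$Q(\Gamma_T,\omega',\theta')-\mathcal L(T)\le d\sqrt n\bigl(\sqrt{R(\Gamma_T,m)}+g(S)\bigr)+nd^2/2+o(n)=o(n\Delta_S^2).$$
Since $R(\Gamma_T,\theta')\le2R(\Gamma_T,m)+2nd^2$, replacing $Q$ by $\hat Q$ also costs $o(n\Delta_S^2)$.

**Lemma A.4(b).** Part (a) and Lemma A.3(a) give $R(G)\le Cn+o(n\Delta_S^2)$.

Suppose $\Delta_S\to\infty$. Since $R(G)\ge\sum_i\min_k\|m_{\ell_i}-\theta_k(G)\|^2$, each true center has a fitted center within $o(\Delta_S)$. These fitted centers are distinct. After relabelling, $\sum_i(1-G_{i\ell_i})\le4R(G)/\Delta_S^2=o(n)$. This proves (b) and $\|G-Z\|_F^2=o(n)$.

Suppose $\Delta_S$ is bounded, so $N(S)=o(n)$. Part (a) and Lemma A.3(b) force the total variation distance in that lemma to vanish. Lemma A.1(c) gives (b). By (9), $Q(G,\pi,m)\le\mathcal L(T)+o(n)$. Then (10) and Pinsker's inequality give $\|G-\Gamma_T\|_F^2=o(n)$.

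**Lemma A.4(c).** Let a tilde denote column centering. Since $\tilde G\mathbf 1=0$, the range of $\tilde G$ is the image of $\{a:\pi^\top a=0\}$, and likewise for $\tilde G^\circ$. On this subspace, (E1) or (E4) shows that both $\|\tilde G^\circ a\|^2$ and $\langle\tilde G^\circ a,Za\rangle$ equal $nV(a)+o(n\|a\|^2)$. Here $V(a)$ is $\operatorname{Var}(a_{\ell_1})$ when $G^\circ=Z$, and $\operatorname{Var}E[a_{\ell_1}\mid X_{1T}]$ otherwise.

In both cases $V(a)\ge c\|a\|^2$ and $\|\tilde G-\tilde G^\circ\|_F=o(\sqrt n)$. So the two projections differ by $o(1)$, and the same expansions hold for $\tilde G$. Finally, use
$$\|P_GZM_j\|\ge\langle\tilde GM_j,ZM_j\rangle/\|\tilde GM_j\|.\qquad∎$$

### A.4 Proof of Theorem 3.1(b)

A uniform injection $\iota:I\to[p]$ places signal $j$ in column $\iota(j)$, and the selector must output $\iota(I)$. By passing to subsequences, we may assume that $n\le(1-\epsilon)n_{\rm glob}$ or that $n\le(1-\epsilon)n_{\rm loc}$. When $\iota$ is fixed, we write $j$ for $\iota(j)$.

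**Step 1: The global obstacle.** Suppose $nD(A)\le(1-\epsilon)h$, where $h=|A|\log(p/|A|)$. Since $s=o(p)$, $h/|A|\to\infty$. Reveal $\iota$ outside $A$, and let $P_0$ be the law with the signals in $A$ erased. Then
$$\Lambda=\log\frac{dP_\iota}{dP_0}=\sum_i\log\sum_k(\Gamma_{I\setminus A})_{ik}\exp\bigl(\langle m_{kA},X_{iA}\rangle-\|m_{kA}\|^2/2\bigr)$$
has mean $nD(A)$ under $P_\iota$. Each summand lies between the smallest and largest of its $K$ exponents. By Lemma A.1(d),
$$\operatorname{Var}\Lambda\le Cn(v(A)+v(A)^2)\le C(h+h^2/n)=o(h^2).$$
The set $\iota(A)$ is uniform over $\binom{p-s+|A|}{|A|}\ge2^{-|A|}e^h$ possibilities, and $P_0$ does not depend on it. The success probability is therefore at most
$$P_\iota\bigl(\Lambda>(1-\epsilon/2)h\bigr)+e^{(1-\epsilon/2)h}\,2^{|A|}e^{-h}\to0.$$

**Step 2: A block of weak features.** From now on, suppose $n\le(1-\epsilon)n_{\rm loc}$. For some $r$, there are $r$ features with $nu_j\le(1-\epsilon)\beta_r^2$. By Lemma A.1(b), they have $v_j=O(\log p/n)$. Among them is a nonempty set $A$ with
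$$|A|\ge r/(2\log p),\qquad f(I)-f(I\setminus A)=o(1).$$
If $r\le2\log p$, take one feature. Otherwise split them evenly into $\lfloor\log p\rfloor$ blocks. By submodularity, the losses $f(I)-f(I\setminus A)$ of the blocks sum to at most $\log K$, so one block works.

For $j\in A$, put $b_j=\Gamma_{I\setminus\{j\}}M_j$ and $b_j'=\Gamma_{I\setminus A}M_j$. Their entries are $O(\sqrt{v_j})$. Apply Lemma A.1(a),(b) and Hoeffding's inequality. With probability tending to one, uniformly in $j\in A$,
$$\|b_j\|^2\sim\langle b_j,ZM_j\rangle\sim nu_j,\qquad\|b_j-b_j'\|^2=o(nu_j).\tag{11}$$

**Step 3: Moving one signal.** Moving signal $j\in A$ to a null column $j'$ changes the log-likelihood by
$$W_{jj'}=\sum_i\bigl[\psi_i(X_{ij'})-\psi_i(X_{ij})\bigr],\qquad\psi_i(x)=\log\sum_k(\Gamma_{I\setminus\{j\}})_{ik}\,e^{m_{kj}x-m_{kj}^2/2}.$$
We have $\psi_i'(0)=(b_j)_i+O(v_j^{3/2})$ and $0\le\psi_i''\le Cv_j$. So the remainder $\varrho_i(x)=\psi_i(x)-\psi_i(0)-(b_j)_ix$ has $|\varrho_i'(x)|\le Cv_j(1+|x|)$.

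Given the columns in $I\setminus\{j\}$, the variables $\varrho_i(\xi_{ij'})-\varrho_i(\xi_{ij})$ are independent and centered, with sub-exponential norm $O(v_j)$. By Bernstein's inequality, their sum is $O(v_j\sqrt{n\log p})$ for all pairs $(j,j')$. On $\max_j\|\xi_j\|\le2\sqrt n$, replacing $\xi_{ij}$ by $X_{ij}$ changes the sum by $O(nv_j^{3/2})$. Thus, uniformly and with probability tending to one,
$$W_{jj'}=\langle b_j,\xi_{j'}-\xi_j-ZM_j\rangle+o(nu_j).\tag{12}$$

**Step 4: Many moves increase the likelihood.** All statements in this step hold with probability tending to one. As $b_j-b_j'$ is independent of $\xi_j$, (11) gives $\langle b_j-b_j',\xi_j\rangle=o(\sqrt{nu_j\log p})$ for all $j\in A$.

Given the columns in $I\setminus A$, the variables $\langle b_j',\xi_j\rangle/\|b_j'\|$, $j\in A$, are independent standard normals. Their minimum is at most $-\sqrt{2\log r}+o(\sqrt{\log p})$. Fix the minimizing $j$.

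The null columns are independent of $(j,b_j)$, and there are $(1-o(1))p$ of them. So at least $\log p$ of them satisfy $\langle b_j,\xi_{j'}\rangle/\|b_j\|\ge(1-o(1))\sqrt{2\log p}$. For these columns, (11) and (12) give
$$W_{jj'}\ge\sqrt{nu_j}\,\bigl(\beta_r-\sqrt{nu_j}-o(\sqrt{\log p})\bigr)>0.$$

**Step 5: Counting.** Call an injection *unstable* if at least $\log p$ moves of one signal to an unused column increase its likelihood. By Step 4, the true injection is unstable with probability tending to one.

Fix the data and the output $\hat I$. An injection with image $\hat I$ can be reconstructed from any of its moves, by returning the one signal outside $\hat I$ to the one vacant column. Distinct injections with image $\hat I$ therefore have disjoint sets of moves. Hence the unstable ones have total posterior mass at most $1/\log p$. The success probability is at most $o(1)+1/\log p$. ∎

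### A.5 Proof of Theorem 3.2

Because $S_0$ is columnwise, $(G^{-j},Z)$ is independent of $\xi_j$. By Step 1 of Section A.2, it suffices to prove (5). Delete a weak feature $j_0$ and write $T_t=S_t\cap I$.

**Step 1: The starting set.** By (B1) and Markov's inequality, $J\setminus S_0$ carries an $o_P(1)$ fraction of any deterministic nonnegative weights on $J$. Apply this to the weights $(m_{kj}-m_{lj})^2$, and to
$$w_j=f(J\cap[j])-f(J\cap[j-1])\le v_j/2,$$
which sum to at most $\log K$. Submodularity gives $f(J)-f(J\cap T_1)\le\sum_{j\in J\setminus T_1}w_j$. So, with probability tending to one and uniformly in $j_0$,
$$\Delta_{S_1}\ge(1-o(1))\Delta_J,\qquad f(J)-f(J\cap T_1)=o(1),\qquad L|S_1\setminus I|=o(n).\tag{13}$$
We work on this event and on $\mathcal E$.

**Step 2: The case $\Delta_J\to\infty$.** The set $B'$ of null features added in round $t$ satisfies
$$2\lambda|B'|\le\|P_{G^{(t)}}\Xi_{B'}\|_F^2\le g(B')^2.$$
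By (2), $\lambda|B'|\le C(n+s)$. Hence $N(S_{t_0})=o(n\Delta_J^2)$, and Lemma A.4(c) gives (5).

**Step 3: One round when $\Delta_J$ is bounded.** Now $N_0=o(n)$. Define
$$A_t=\{j\in I:nu_j(T_t)\ge2(1+3\epsilon/4)L\}.$$
We claim that $N(S_t)=o(n)$ implies
$$N(S_{t+1})=o(n),\qquad v(A_t\setminus T_{t+1})=o(1).\tag{14}$$
Lemma A.4(c), (E2) and (E3) show that every $S'$ disjoint from $S_t$ satisfies
$$\|P_{G^{(t)}}\Xi_{S'}\|_F\le\|P_{G^\circ}\Xi_{S'}\|_F+o(g(S'))\le(1+o(1))\sqrt{2\lambda_0|S'\setminus I|}+o(\sqrt n).\tag{15}$$
For the new null features $S'=B'$, the left side is at least $\sqrt{2\lambda|B'|}$. Thus $\lambda|B'|=o(n)$.

Next take $S'=A_t\setminus(T_{t+1}\cup\{j_0\})$. Each $j\in S'$ was not selected, so
$$\|P_{G^{(t)}}\xi_j\|\ge(1-o(1))\sqrt{nu_j(T_t)}-(1+o(1))\sqrt{2\lambda}\ge c\sqrt{nv_j}.$$
By (15), $v(S')=o(1)$. This proves the claim. By (13) and induction, (14) holds in every round.

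**Step 4: A bounded number of rounds suffices.** Some $t<t_0$ has $f(T_{t+1})-f(T_t)\le(\log K)/(t_0-1)$. Put $T'=T_{t+1}\cup J\cup A_t$. Submodularity, (13) and (14) give $f(T')\le f(T_{t+1})+o(1)$. By Lemma A.1(a),(b),
$$u_j(T')\le\bigl(1+C/t_0+o(1)\bigr)\,u_j(T_t).$$
For $t_0$ large enough, every $j\in I\setminus T'$ then has $nu_j(T')<2(1+\epsilon)L$. Condition (B2) forces $T'=I$. Hence $f(I)-f(T_{t_0})=o(1)$ and $u_j(T_{t_0})=(1-o(1))u_j$. Lemma A.4(c) gives (5). ∎

**The starting set (1).** A null feature has $\|P_{\hat Z}\xi_j\|^2\ge2\lambda$ with probability at most $\exp\{-(\sqrt{2\lambda}-\sqrt K)^2/2\}\le e^{-\lambda_0}$, and $Lpe^{-\lambda_0}=o(n)$. On (E1), missing a feature with $U_j\ge2(1+\epsilon)L$ requires $\|P_{\hat Z}\xi_j\|\ge c\sqrt L$, which has probability $o(1)$. Features with $v_j$ bounded below are flagged. So (B1) holds.

### A.6 Proof of Theorem 3.3

Since $P(\hat I=I)\to1$, it suffices to analyze Section 2.4 with $I$ in place of $\hat I$. The fit from one half is then independent of the other half. Assumptions (A1)–(A3) hold for each half. By (E1) and Lemma A.4(b), with probability tending to one, the weights and noise levels have error $o(1)$ and the centers have error $o(\Delta)$. In particular, the two fits are matched correctly.

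Condition on such a fit. Take an observation of class $l$ from the other half, and put $d=\|m_k-m_l\|\ge\Delta$ for $k\ne l$. The Bayes score of $k$ minus that of $l$ has law
$$N\bigl(\log(\pi_k/\pi_l)-d^2/2,\ d^2\bigr).$$
The fitted score difference deviates from it by a normal variable with mean $o(d^2)$ and standard deviation $o(d)$. Whether $d$ stays bounded or diverges, the two differences have the same sign with probability $1-o(1)$. The conditional error probability is therefore $\mathrm{Err}^*+o(1)$, and the law of large numbers gives the first claim.

If $\Delta\to\infty$, the normal tail bound makes the conditional error probability at most $K\exp\{-(1-o(1))\Delta^2/8\}$. Markov's inequality with the factor $e^{\Delta}$ gives the second claim. ∎
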